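# A log log N Limit on Residual-Based Cyber-Attack Detection in Undirected Leader–Follower Formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neural network (NN) detector of Mousavi, Aryankia and Selmic sees attacks on neighbouring channels because its residual contains the local formation error. That term also carries the disturbances of all other agents into the residual. This paper determines how small the detector's common false-alarm-free threshold can be made by choosing the connected undirected graph, its weights and the control gains. We assume per-agent disturbance bounds and gains that make the consensus matrix nonnegative. With $N$ followers, one link to the leader and no leakage in the controller, the threshold divided by the smallest link weight is $\Omega(\log\log N)$ for every design. Some channel can then carry a constant bias of that order without raising an alarm. When $N$ is a power of two, a graph of degree at most seven attains $O(\log\log N)$. Both bounds have matching versions for leaky controllers. The lower bound rests on a new inequality for the maximal heat kernel of a reversible Markov chain.

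## I. Introduction

A residual-based detector compares a signal with a threshold. The threshold must exceed everything that disturbances alone can produce, and it therefore sets the size of the attacks that go unnoticed. In [2], undetectable attacks on linear systems are characterized. In [3], local residuals monitor the links of a consensus network. In [1], a formation controller and an NN-based observer are combined for discrete nonlinear agents with unknown dynamics. A Lyapunov argument there gives one threshold, which all agents use.

That threshold bounds the Euclidean norm of the stacked residual. When each agent has its own disturbance bound, it is at least of order $\sqrt N$. We ask how far it can be lowered when the designer is free to choose the network.

The answer depends on the sum over $t$ of the absolute row sums of $P^{t+1}-P^t$, where $P$ is the consensus matrix. Related quantities have been studied before. In [4], local errors of first-order consensus on lattices are shown to have size-independent variance under white noise. In [5], the corresponding worst-case property, $\ell_\infty$-maximal regularity, is studied for operators on Banach spaces. The closest quantitative work is [6], on load balancing. There, the sum is bounded by $O(\min\{\sqrt N,\sqrt{(\log N)/\mu}\})$ for lazy walks on regular graphs with spectral gap $\mu$, which gives $O(\sqrt{\log N})$ on expanders. We know of no earlier bounded-degree construction of smaller order, and of no earlier growing lower bound that covers all bounded-degree graphs.

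This paper makes three contributions for the detector of [1] on connected undirected graphs. For one leader link and no leakage, they are:

1. A lower bound of order $\log\log N$ on the threshold relative to the weakest link. It holds for all weights and all gains with $P\ge0$, with no degree restriction.
2. A bounded-degree graph that attains this order when $N$ is a power of two. Its bound is exponentially smaller than the expander bound.
3. The resulting optimal order of the smallest neighbouring-channel bias that is sure to be detected.

Section II formulates the problem, and Section III states the threshold bounds. Section IV turns them into detectability conditions. Section V constructs the optimal graph, and Section VI concludes. The lower bound is proved in the Appendix.

## II. Preliminaries and Problem Formulation

### A. Graph Theory

The followers $\mathcal V=\{1,\dots,N\}$, $N\ge2$, form a connected undirected graph with weights $a_{ij}=a_{ji}\ge0$ and Laplacian $L$. The smallest positive weight is $a_{\min}$. Agent $i$ hears the leader with weight $b_i\ge0$ and is *pinned* if $b_i>0$. There are $p\ge1$ pinned agents. Put $\bar L=L+\operatorname{diag}(b_i)$.

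We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_\infty$ for the largest absolute row sum. The $i$-th unit vector is $\mathbf 1_i$, and $x^+$ is the value of $x$ at the next time. An $N\times N$ matrix acts blockwise on stacked vectors. The letter $C$ denotes absolute constants.

### B. System Model Without Attack

Agent $i$ has state $x_i\in\mathbb R^n$ and target $x_i^*=x_l+d_i$, where $x_l$ is the leader's state and $d_i$ is an offset. The tracking errors are $\delta_i=x_i^*-x_i$, and the local formation errors are $e=\bar L\delta$. Following [1], with scalar gains,

$$x_i^+=f_i(x_i)+u_i+w_i,\qquad u_i=-\hat W_i^T\varphi_i(x_i)+c(x_i+k_ie_i). \tag{1}$$

We call $1-c$ the *leakage*. Let $K=\operatorname{diag}(k_i)$ and $P=I-K\bar L$.

**Assumption 1.** We have $0<c\le1$, $k_i>0$ and $k_i(b_i+\sum_ja_{ij})\le1$.

The last inequality follows from the gain condition in [1, Theorem 1]. It makes $P$ nonnegative and substochastic. Since the graph is connected and $p\ge1$, the spectral radius of $P$ is below one.

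### C. Neural Network Observer

Let $h_i=x_i^+-u_i-\hat W_i^T\varphi_i(x_i)$. The tuning law and the residual $\tilde x_i=x_i-\hat x_i$ of [1] obey

$$\hat W_i^+=(1-\gamma)\hat W_i+\alpha\varphi_i(x_i)h_i^T,\qquad \tilde x_i^+=g\tilde x_i+h_i+e_i. \tag{2}$$

Here $0\le g<1$, $0<\gamma<1$, $\|\varphi_i\|\le\varphi_M$ and $0<\alpha\varphi_M^2<1$.

**Definition 1.** A run is *admissible* if it starts from $\delta=0$, $\tilde x=0$, $\hat W_i=0$, and if for every agent and time:

- $\|w_i\|\le w_M$ and $\|x_i^{*+}-cx_i^*\|\le v_M$;
- $\|f_i(x_i)-W_i^T\varphi_i(x_i)\|\le\epsilon_M$ for a constant matrix with $\|W_i\|_F\le W_M$.

These bounds apply to each agent and do not depend on $N$. An alarm is raised when some $\|\tilde x_i\|$ exceeds the common threshold $\pi$. The smallest threshold without false alarms is

$$\pi^*=\sup\|\tilde x_i(t)\|,$$

where the supremum is over agents, times and admissible attack-free runs.

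### D. Attacks Model

From some time $t_0\ge1$ onward, the attacker adds a constant bias $\beta\in\mathbb R^n$ to one actuator, sensor or neighbouring channel. If the channel from $j$ to $i$ is attacked, agent $i$ uses $e_i+a_{ij}\beta$ in place of $e_i$ in (1) and (2).

## III. Main Result

Define

$$\Lambda_i=\sum_{t\ge0}c^t\sum_j\big|[(I-P)P^t]_{ij}\big|,\qquad M=\min\Big\{\frac Np,\frac1{1-c}\Big\},$$

with $M=N/p$ when $c=1$.

**Lemma 1.** Let Assumption 1 hold and put $h_0=\gamma w_M/(1+\gamma)$. There is a constant $h_M$, independent of the graph, $K$ and $c$, such that

$$\frac{h_0}{3}\max_i\frac{\Lambda_i}{k_i}\le\pi^*\le\frac{h_M+(h_M+v_M)\max_i\Lambda_i/k_i}{1-g}.$$

*Proof.* By (1), $\delta^+=cP\delta+\xi$ with $\xi_i=x_i^{*+}-cx_i^*-h_i$. Hence

$$Ke(t)=\sum_{s<t}c^s(I-P)P^s\xi(t-1-s). \tag{3}$$

Let $\tilde W_i=W_i-\hat W_i$ and $\epsilon_i=f_i-W_i^T\varphi_i$. Then $h_i=\tilde W_i^T\varphi_i+\epsilon_i+w_i$ and

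$$\tilde W_i^+=[(1-\gamma)I-\alpha\varphi_i\varphi_i^T]\tilde W_i+\gamma W_i-\alpha\varphi_i(\epsilon_i+w_i)^T.$$

The matrix in brackets has spectral norm at most $\max\{\gamma,1-\gamma\}<1$. Thus $\|h_i\|\le h_M$ for a constant as stated. The upper bound follows from (2) and (3).

For the lower bound, take $f_i=0$ and $x_i^*=0$. Any sequence with $\|h_i\|\le h_0$ keeps $\|\hat W_i\|_F\le\alpha\varphi_Mh_0/\gamma$. It is produced by $w_i=h_i+\hat W_i^T\varphi_i$, whose norm is at most $w_M$. Since $\tilde x_i(1)=h_i(0)$, we have $\pi^*\ge h_0$. Equation (2) then gives $\|e_i\|\le3\pi^*$ on these runs. Matching the signs of the $h_j$ to the coefficients in (3) brings $\|e_i(t)\|$ arbitrarily close to $h_0\Lambda_i/k_i$. ∎

**Theorem 1.** There is an absolute constant $C_1>0$ with the following property. For every connected weighted undirected graph and all gains satisfying Assumption 1 with $M\ge16$,

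$$\pi^*\ge C_1h_0\,a_{\min}\ln\ln M.$$

*Proof.* The proof is given in the Appendix. ∎

**Theorem 2.** There is an absolute constant $C_2$ with the following property. For every power of two $N\ge16$, there is a connected graph with unit weights, degree at most seven and one pinned agent with $b_i=1$, such that the gains $K=I/16$ give

$$\pi^*\le C_2\,\frac{h_M+v_M}{1-g}\,\ln\ln M\qquad\text{for all }c\in[15/16,1].$$

The graph is constructed and analyzed in Section V.

**Remark 1.** The stability theorem of [1] places an upper limit on $c$. For a fixed $c<1$ we have $\Lambda_i\le2/(1-c)$, so the threshold need not grow. The price is that a large formation does not follow its leader.

To see this, take a common gain $k$, a resting leader, zero offsets and $h=0$. In steady state each $x_i$ lies on the segment from $0$ to $x_l$, and summing (1) gives $(1-c)\sum_ix_i=ck\sum_ib_i(x_l-x_i)$. The centroid therefore has norm at most $p\|x_l\|/(N(1-c))$. It gets halfway to the leader only if $M\ge N/(2p)$.

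## IV. Attack Detectability Condition

**Theorem 3.** Let Assumption 1 hold and let $\pi\ge\pi^*$.

1. On every admissible run, an alarm is raised by time $t_0+1$ if an actuator or sensor bias has $\|\beta\|>2\pi$, or if a bias on the channel from $j$ to $i$ has $a_{ij}\|\beta\|>2\pi$.
2. On the run with $f=0$, $w=0$ and $x^*=0$, a bias on the channel from $j$ to $i$ with $a_{ij}\|\beta\|\le(1-g)\pi$ never raises an alarm at any agent.

*Proof.* The first residual affected by the attack equals its attack-free value plus $\beta$, or plus $a_{ij}\beta$ for a neighbouring channel. The attack-free value has norm at most $\pi$. This proves the first claim.

In the second case $h$ stays zero. Let $z=a_{ij}\mathbf 1_i\otimes\beta$, and let $e'=e+z$ be the errors that the agents use. Then $\delta^+=cP\delta-cKz$. Solving this recursion and using $K^{-1}PK=P^T$ gives

$$e'(t_0+t)=\Big[(1-c)\sum_{s<t}c^sP^s+c^tP^t\Big]^Tz.$$

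The matrix in brackets is a convex combination of powers of $P$, so its entries lie in $[0,1]$. By (2), every residual has norm at most $a_{ij}\|\beta\|/(1-g)\le\pi$. ∎

**Remark 2.** Every design covered by Theorem 1 that has no false alarms can therefore miss a permanent bias of norm $C_1(1-g)h_0\ln\ln M$ on its weakest link. The design of Theorem 2, with $\pi=\pi^*$, detects every bias above a constant multiple of $\ln\ln M$.

## V. An Optimal Communication Graph

We join many copies of a cluster by sparse links to form the next cluster, and repeat. Recursive wiring with doubly exponential growth is used in the data-centre networks DCell [7] and FiConn [8]. In our version, each level adds only a constant to $\Lambda_i$.

There is $\zeta>0$ such that, for every large $s$, some 3-regular graph $\mathcal X$ on $\{0,1\}^s$ has Laplacian spectral gap at least $\zeta$. This follows from [9] and Cheeger's inequality. Fix a large absolute constant $s$, and put $k=1/16$. Let $N=2^\ell$ with $\ell>2s$. For the finitely many smaller sizes, a path proves Theorem 2.

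*Example 1.* The agents are the binary strings of length $\ell$. Put

$$\ell_0=2s,\qquad \ell_{j+1}=\min\{\ell,\lfloor3\ell_j/2\rfloor\},$$

and stop at $\ell_J=\ell$. Let $s_j=\lceil\ell_j/2\rceil$ for $j<J$ and $s_J=\ell$. Write $N_j=2^{\ell_j}$ and $T_j=2^{s_j}$. For $j<J$, both $s_{j+1}$ and $\ell_j$ are at least $4s_j/3$.

A *$j$-port* is a string that begins with $s_j-1$ zeros followed by a one. The links are as follows.

- *Base edges* change bits $1,\dots,s$, or bits $s+1,\dots,2s$, along an edge of $\mathcal X$.
- For $j<J$, the *label* of a $j$-port consists of the $\ell_{j+1}-\ell_j$ bits after position $s_j$. These lie among the first $\ell_j$ bits. The *level-$j$ edge* adds the label, modulo two, to bits $\ell_j+1,\dots,\ell_{j+1}$. A zero label gives no edge.
- The unique $J$-port is pinned.

A string is a port of at most one level, so degrees are at most seven.

View $P$ as a random walk that takes each base edge with probability $k$. At a $j$-port it *fires* with probability $k$: it adds the label if $j<J$, and is absorbed by the leader if $j=J$. If absorption is ignored, the first $\ell_j$ bits form a Markov chain with a symmetric matrix $P_j$. A *$j$-cluster* is a set of strings that agree after position $\ell_j$.

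**Lemma 2.** There is $q>0$ such that the following holds for all large $s$. For $j<J$, every entry of $P_{j+1}^{T_j}$ is at least $q/N_{j+1}$. Moreover, $\|P^{T_J}\|_\infty\le1-q$.

*Proof.* Put $V=3+1/(k\zeta)$ and $q=k(0.9)^{12V}/16$. We use induction on $j\le J$.

Let $\tau_i$ be the first time from which all entries of $P_i^t$ lie between $1/(2N_i)$ and $3/(2N_i)$. The spectral gap gives $\tau_0\le Cs$. For $i<j$, the induction hypothesis and Doeblin's argument give

$$\tau_{i+1}\le T_i\lceil q^{-1}\ln(4N_{i+1})\rceil\le Cs_i2^{s_i}.$$

These constants do not depend on $s$. Hence $T_j\ge6\tau_j+6$ when $s$ is large.

From any start, the probability of being at a $j$-port at time $t$ is at most:

- $2^{-s}+(1-k\zeta)^t$ for $t<\tau_0$, by considering the first $s$ bits;
- $\frac32\,2^{-\min\{\ell_i,s_j\}}\le\frac32\,2^{-4s_i/3}$ for $\tau_i\le t<\tau_{i+1}$ and $i<j$;
- $3/(2T_j)$ for $t\ge\tau_j$.

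The expected number of visits to $j$-ports up to time $T_j$ is therefore at most

$$\frac1{k\zeta}+Cs2^{-s}+C\sum_is_i2^{-s_i/3}+2\le V.$$

Now fix three prefixes of length $\ell_j$: a start, an end, and a $j$-port $o$. Fix also a time $t\in[T_j/3,2T_j/3)$. With probability at least $k/(4N_j^2)$, the prefix is at $o$ at time $t$, fires there, and is at the chosen end at time $T_j$.

Given this event, the prefix path consists of two bridges, each of length at least $2\tau_j$. On each half of a bridge, the one-time marginals are at most three times those of a free walk from the nearer endpoint. So the expected number of other steps taken from $j$-ports is at most $12V$. Given the prefix path, these steps fire independently, each with probability at most $k/(1-6k)=0.1$. By Jensen's inequality, none fires with probability at least $(0.9)^{12V}$.

The resulting single-firing events are disjoint for different $(o,t)$. There are at least $T_j/4$ choices of $t$. For $j<J$, each label belongs to $N_j^2/(T_jN_{j+1})$ prefixes $o$. Summing over these gives the entry bound $q/N_{j+1}$. For $j=J$ we have $T_J=N_J$, and summing over $t$ and the end gives absorption probability at least $q$. ∎

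In particular, the graph is connected.

*Proof of Theorem 2.* Let $\omega_t=\|(I-P)P^t\|_\infty$. This sequence is nonincreasing and at most 2. Fix a power of two $A\ge64$ with $2(1-q)^A\le1/32$. Fix $1\le j\le J$ and put $t_1=AT_{j-1}$. For large $s$ we have $2t_1\le T_j/(2A)$.

We first show that $P^t$ is almost constant for $2t_1\le t\le T_j/A$. By Lemma 2, the rows of $P_j^{t_1}$ are within $1/32$ of uniform in $\ell_1$. Ports of level at least $j$ begin with $s_j-1$ zeros. The probability of visiting one during $[t_1,T_j/A)$ is thus at most $1/64+2/A\le3/64$.

Outside this event, the walk after time $t_1$ agrees with the chain $P_j$ run inside its current $j$-cluster. Let $E_j$ be the matrix that averages over $j$-clusters. Then

$$\|P^t-P^{t_1}E_j\|_\infty\le\tfrac{6}{64}+\tfrac1{32}=\tfrac18,\qquad 2t_1\le t\le T_j/A.$$

Let $\bar P$ be the mean of $P^t$ over $T_j/(2A)\le t<T_j/A$. Then $\|P^{2t_1}-\bar P\|_\infty\le1/2$. Telescoping gives $\|(I-P)\bar P\|_\infty\le4A/T_j$. Hence $\omega_{t+2t_1}\le\omega_t/2+4A/T_j$ for all $t$, and so

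$$\omega_{T_{j-1}+2it_1}\le2^{-i}\omega_{T_{j-1}}+8A/T_j,\qquad i\ge0.$$

Since $T_j/T_{j-1}\ge T_j^{1/4}$ and $s$ is large, it follows that

$$T_j\omega_{T_j}\le9A,\qquad \sum_{T_{j-1}\le t<T_j}\omega_t\le4A\,T_{j-1}\omega_{T_{j-1}}+8A.$$

As $T_0$ is a constant, each of these sums is at most $C$, and so is the sum over $t<T_0$. Lemma 2 also gives $\sum_{t\ge T_J}\omega_t\le9A/q$. Therefore

$$\max_i\Lambda_i\le C\Big(1+\sum_{j=0}^Jc^{T_j}\Big).$$

We have $2^{(4/3)^j}\le T_j\le N$ and $T_{j+1}\ge2T_j$. So at most $C\ln\ln M$ terms have $T_j\le1/(1-c)$, and the others sum to at most a constant. Lemma 1 completes the proof. ∎

## VI. Conclusion

For the detector of [1] on connected undirected graphs, with one leader link, no leakage and a nonnegative consensus matrix, the best achievable threshold relative to the weakest link has order $\log\log N$. No choice of graph, weights or such gains does better, and a sparse graph attains this order when $N$ is a power of two. Our constants are large and have not been optimized, so the results describe scaling rather than numerical thresholds. They make no claim about directed graphs or other residuals.

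## VII. Appendix

### A. A Maximal Kernel Inequality

**Proposition 1.** Let $S$ be an irreducible substochastic matrix on $\mathcal V$. Suppose $m_xS_{xy}=m_yS_{yx}$ for a positive probability vector $m$. Let $0<a\le1$ be a lower bound for all nonzero off-diagonal entries of $S$ and all ratios $m_x/m_y$. Put $\kappa_x=1-\sum_yS_{xy}$ and assume $\kappa=\sum_xm_x\kappa_x>0$. Define

$$H(x,y)=\sup_{t\ge0}\,[e^{-t(I-S)}]_{xy},\qquad \Gamma=\max_x\sum_yH(x,y).$$

Then

$$\ln\min\{N,1/\kappa\}\le e^{C\Gamma}\ln(e/a).$$

We will find one vertex whose row of $H$ has constant mass on each of many disjoint annuli. At each scale we discard the vertices where this may fail. A principal eigenvalue certifies that enough vertices remain to continue at the next scale.

Let $X_t$ be the continuous-time walk with jump rates $S_{xy}$ and death rates $\kappa_x$. Define

$$d(x,y)=-\tfrac12\ln\big(H(x,y)H(y,x)\big),\qquad r_*=\ln(e\Gamma/a)\ge1.$$

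The function $d$ is an analogue of the Green metric of [10]. It satisfies the triangle inequality because $H(x,z)\ge H(x,y)H(y,z)$. Each jump has length at most $r_*$, because $H(x,y)\ge S_{xy}/e$. Reversibility gives $H(x,y)=e^{-d(x,y)}\sqrt{m_y/m_x}$. Hence, for closed balls $\mathcal B(x,r)$,

$$H(x,y)\le e^{r_*-d(x,y)},\qquad |\mathcal B(x,r)|\le e^{r+r_*}. \tag{4}$$

Let $\sigma_r$ be the first time at which the walk dies or leaves $\mathcal B(X_0,r)$. The vertices to be discarded are

$$Z(r,R)=\{x:\ \mathbb P_x(\sigma_R>2\sigma_r)<0.1\}.$$

**Lemma 3.** If $30r_*\le r\le R$ and $x\notin Z(r,R)$, then

$$\sum_{y:\ r/3<d(x,y)\le R}H(x,y)\ge\frac1{25}.$$

*Proof.* Let $\tau$ be the time of death or exit from $\mathcal B(x,R)$. Let $F_y$ be its density for a start at $y$, and let $p_t$ be the transition kernel killed at $\tau$. For $y,z$ in this ball and $s\ge0$, the Markov property gives

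$$\mathbb P_z(\tau>s,\ X_{(\tau-s)/2}=y)=2\int_0^\infty p_t(z,y)F_y(s+t)\,dt\le2H(z,y). \tag{5}$$

Start from $x$. If $\tau>2\sigma_r$, then $z=X_{\sigma_r}$ is a vertex of the ball with $d(x,z)>r$. Apply (5) at that time with $s=\sigma_r$, and use (4):

$$\mathbb P_x\big(\tau>2\sigma_r,\ X_{\tau/2}\in\mathcal B(x,r/3)\big)\le2e^{r/3+r_*}e^{r_*-2r/3}\le2e^{-8}.$$

So $X_{\tau/2}$ lies in the annulus with probability at least $0.1-2e^{-8}>0.08$. Now use (5) with $z=x$ and $s=0$. ∎

### B. A Clock for Each Scale

Given $\chi\in[0,1]^{\mathcal V}$, place *marks* on the path at Poisson rate $\chi(X_t)$. Let $q_x(\chi)$ be the probability, from $x$, of no mark before $\sigma_r$. It is continuous in $\chi$.

By Brouwer's theorem, the map that replaces each $\chi(x)$ by $\chi(x)+q_x(\chi)-0.9$, clipped to $[0,1]$, has a fixed point $\chi_r$. The value $\chi_r(x)=1$ is impossible, since the walk leaves $x$ at rate at most one, which would give $q_x\le1/2$. Therefore

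$$q_x(\chi_r)\le0.9\ \text{ for all }x,\quad\text{with equality if }\chi_r(x)>0. \tag{6}$$

We call these marks *$r$-marks*. For $r\ge r_*$ they have two properties, from every starting vertex.

**(M1)** For each integer $q\ge1$ there is a constant $D(q)$ such that, with probability at least $0.9$, the walk does not get farther than $D(q)r$ from its start, alive, before its $q$-th $r$-mark.

To see this, split the path at its successive exits from balls of radius $r$, each centred at the previous exit point. Each stage moves at most $2r$. By (6), each contains a mark with conditional probability at least $0.1$. Exceeding distance $Dr$ requires $\lfloor D/2\rfloor$ completed stages, so a binomial tail bound applies.

**(M2)** With probability at least $0.9$, there is at most one $r$-mark before $\sigma_{r/2}$.

Indeed, a first such mark occurs at some $y$ with $\chi_r(y)>0$ and $\mathcal B(X_0,r/2)\subseteq\mathcal B(y,r)$. Apply the equality in (6) at $y$.

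For $U\subseteq\mathcal V$, let $Q_U(x,y)$ be the probability, from $x$, that the first $r$-mark occurs at $y$ with the path inside $U$ until then. On $U$,

$$Q_U=\big[(I-S+\operatorname{diag}\chi_r)|_U\big]^{-1}\operatorname{diag}\chi_r,$$

and it is zero elsewhere. It is substochastic, self-adjoint and positive semidefinite on $\ell_2(\nu)$, where $\nu=m\chi_r$. Let $\rho_r(U)$ be its largest eigenvalue.

We use Doob's ground-state transform. Suppose $\rho=\rho_r(U)>0$, and take an eigenfunction $\psi\ge0$ with $\sum\nu\psi^2=1$. Let $\mathbb P$ be the law of the marked walk started from $\nu\psi^2$. Fix $q\ge1$. If the $q$-th mark occurs at a vertex $Y_q$ before death or exit from $U$, put $\Xi=\psi(Y_q)/\psi(X_0)$. Otherwise put $\Xi=0$. Then

$$\mathbb E\,\Xi=\rho^q,\qquad \mathbb E\,\Xi^2\le\sum_{x,y}\nu(x)Q_U^q(x,y)\psi(y)^2\le1.$$

So $\mathbb P^*=\rho^{-q}\Xi\,\mathbb P$ is a probability measure. By Cauchy–Schwarz, every event $E$ satisfies

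$$|\mathbb P^*(E)-\mathbb P(E)|\le\tfrac12\sqrt{\rho^{-2q}-1}. \tag{7}$$

Under $\mathbb P^*$, the marks cut the path up to the $q$-th mark into $q$ *segments*, all inside $U$. The eigenvalue equation shows that the segments have the same law. Detailed balance shows that their joint law is invariant under time reversal, because the two ends of the path carry the same weight $\chi_r\psi$.

### C. Passing From One Scale to the Next

**Lemma 4.** If $r\ge r_*$, $q\ge2$, $R\ge D(q)r$ and $\rho_R(U)\ge0.99$, then $\rho_r(U)^{q-1}\ge0.7$.

*Proof.* Use $\mathbb P^*$ for one segment of the $R$-clock, and add independent $r$-marks. Let $\#$ be their number in this segment.

By (6) and (M1), the following event has $\mathbb P$-probability at least $0.8$: no $R$-mark precedes $\sigma_R$, and either $q$ of the $r$-marks precede $\sigma_R$ or the walk dies at $\sigma_R$. The bound (7) is below $0.1$, and under $\mathbb P^*$ the walk survives to its first $R$-mark. Hence $\mathbb P^*(\#\ge q)\ge0.7$.

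Put

$$\mathcal G=\big[(I-S+\operatorname{diag}(\chi_R+\chi_r))|_U\big]^{-1},\qquad \tilde Q=\mathcal G\operatorname{diag}\chi_r,\qquad u=\mathcal G(\chi_R\psi).$$

Decomposing the segment at its $r$-marks and reversing the first piece gives

$$\mathbb P^*(\#=i)=\rho_R(U)^{-1}\langle u,\tilde Q^{i-1}u\rangle_{m\chi_r},\qquad i\ge1.$$

The operator $\tilde Q$ is positive semidefinite on $\ell_2(m\chi_r)$. It is entrywise nonnegative and at most the kernel $Q_U$ of the $r$-clock, so its norm is at most $\rho_r(U)$. Thus

$$\mathbb P^*(\#=i+q-1)\le\rho_r(U)^{q-1}\,\mathbb P^*(\#=i).$$

Summing over $i\ge1$ proves the lemma. ∎

**Lemma 5.** There are absolute constants $D_1\ge1$ and $\varepsilon>0$ with the following property. If $r\ge r_*$ and $\rho_r(U)\ge1-\varepsilon$, then

$$\rho_r\big(U\setminus Z(r/2,D_1r)\big)\ge0.99.$$

*Proof.* Put $q=3000$, $D_1=\max\{1,D(q+1)\}$, $R=D_1r$ and $Z=Z(r/2,R)$. Use $\mathbb P^*$ with $3q$ segments, of durations $t_1,\dots,t_{3q}$. Choose $\varepsilon\le0.005$ so that the bound (7) is at most $\eta=10^{-4}$.

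Let $E_i$ be the event that segment $i$ meets $Z$. Under $\mathbb P$, a segment may also be ended by death. The number $\theta=\mathbb P^*(E_i)$ does not depend on $i$, and

$$\rho_r(U\setminus Z)\ge\langle\psi,Q_{U\setminus Z}\psi\rangle_\nu=\rho_r(U)(1-\theta). \tag{8}$$

Fix $q<i\le2q$. Under $\mathbb P$, restart the walk at its first visit to $Z$ in segment $i$. By the definition of $Z$, (M2) and (M1), the restarted walk has all three of the following properties with probability at least $0.7$:

- $\sigma_R\le2\sigma_{r/2}$;
- at most one mark precedes $\sigma_{r/2}$;
- it does not leave its ball of radius $R$ alive before $q+1$ marks.

Suppose these hold and the walk survives all $3q$ segments. Then $\sigma_{r/2}$ falls in segment $i$ or $i+1$, and $\sigma_R$ falls after segment $i+q$. Since $\sigma_R-\sigma_{r/2}\le\sigma_{r/2}$, we obtain

$$t_{i+2}+\dots+t_{i+q}\le t_i+t_{i+1}. \tag{9}$$

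By (7), the $\mathbb P^*$-probability that $E_i$ holds and (9) fails is at most $0.3\theta+2\eta$. By time reversal, the same is true for

$$t_{i-q}+\dots+t_{i-2}\le t_{i-1}+t_i. \tag{10}$$

So (9) and (10) hold together with $\mathbb P^*$-probability at least $0.4\theta-4\eta$.

At most three indices in $(q,2q]$ can satisfy both inequalities. Indeed, suppose $i$ and $j\ge i+3$ both did. As durations are positive, (9) at $i$ gives $t_{j-1}+t_j<t_i+t_{i+1}$. But (10) at $j$ gives $t_i+t_{i+1}\le t_{j-1}+t_j$.

Taking expectations gives $q(0.4\theta-4\eta)\le3$, so $\theta\le0.0035$. Now (8) proves the lemma. ∎

*Proof of Proposition 1.* Put $r_0=\frac13\ln\min\{N,1/\kappa\}$. Note that $\Gamma\ge1$ and $r_*\le\Gamma\ln(e/a)$. We may therefore assume $r_0\ge60r_*$.

We first show that $\rho_{r_0}(\mathcal V)\ge0.99$. By (4), each ball $\mathcal B=\mathcal B(x,r_0)$ is a proper subset of $\mathcal V$. Let $\mathcal G_{\mathcal B}=[(I-S)|_{\mathcal B}]^{-1}$ be its Green function. The edges have conductances $m_yS_{yz}\ge a\min m$. Bounding the effective resistance by that of a simple path out of $\mathcal B$ gives

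$$\mathcal G_{\mathcal B}(x,y)\le\mathcal G_{\mathcal B}(y,y)\le\frac{m_y|\mathcal B|}{a\min m}\le e^{r_0+3r_*}.$$

By (6), the expected number of marks before $\sigma_{r_0}$ is at least $0.1$. Thus

$$0.1\le e^{r_0+3r_*}\sum_{y\in\mathcal B(x,r_0)}\chi_{r_0}(y).$$

Sum over $x$, and use (4) and $m_y\ge a/N$. This gives $\nu(\mathcal V)\ge0.1e^{-2r_0-5r_*}$. By reversibility,

$$\sum_x\nu(x)\,\mathbb P_x(\text{death before a mark})=\sum_xm_x\kappa_x\,\mathbb P_x(\text{a mark before death})\le\kappa.$$

Testing $Q_{\mathcal V}$ on the constant function now yields

$$\rho_{r_0}(\mathcal V)\ge1-\kappa/\nu(\mathcal V)\ge1-10e^{5r_*-r_0}\ge0.99.$$

Choose an integer $q\ge2$ with $0.7^{1/(q-1)}\ge1-\varepsilon$, and put $D_2=\max\{D(q),6D_1\}$. Let $r_j=r_0D_2^{-j}$, and let $J$ be the last index with $r_J\ge60r_*$. Define

$$U_0=\mathcal V,\qquad U_j=U_{j-1}\setminus Z(r_j/2,D_1r_j).$$

If $\rho_{r_{j-1}}(U_{j-1})\ge0.99$, Lemma 4 gives $\rho_{r_j}(U_{j-1})\ge1-\varepsilon$. Lemma 5 then gives $\rho_{r_j}(U_j)\ge0.99$. By induction, $U_J$ contains a vertex $x$.

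The annuli $\{y:r_j/6<d(x,y)\le D_1r_j\}$, for $1\le j\le J$, are disjoint. By Lemma 3, each carries $H(x,\cdot)$-mass at least $1/25$. Hence $J\le25\Gamma$, and

$$r_0<60r_*D_2^{J+1}\le60\,\Gamma D_2^{25\Gamma+1}\ln(e/a).\qquad∎$$

### D. Proof of Theorem 1

Put $Y=\max_i\Lambda_i/(k_ia_{\min})$ and $\lambda=a_{\min}\min_ik_i$. By Lemma 1, it suffices to prove $\ln\ln M\le CY$. Assumption 1 gives $k_ia_{\min}\le1$, so $\Lambda_i\le Y$. The term $t=0$ of $\Lambda_i$ gives $Y\ge1$.

*Applying Proposition 1.* Take $S=cP$, $m_i\propto1/k_i$ and $a=\lambda/2$. The hypotheses hold because $c\ge15/16$ and $m_x/m_y\ge\lambda$. Also

$$\kappa\le1-c+\frac p{\lambda N}\le\frac1{aM}.$$

The matrix $e^{-t(I-S)}$ is a mixture of powers of $S$, and $S^{t+1}-S^t\le c^t(P^{t+1}-P^t)$ entrywise. Therefore $\Gamma\le1+\max_i\Lambda_i\le1+Y$. Proposition 1 gives

$$\ln M\le2e^{C(1+Y)}\ln(2e/\lambda). \tag{11}$$

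*Excluding very small $\lambda$.* Let $i$ have the smallest gain. The matrix $\mathcal A=I-P$ is self-adjoint and positive definite for $\langle u,v\rangle=\sum_yu_yv_y/k_y$, and $\langle v,\mathcal Av\rangle=v^T\bar Lv$. For $\mu>0$,

$$\frac{\mu}{1-c+c\mu}\ge\frac\mu{M^{-1}+\mu}=\min_{z\in\mathbb R}\{(1-z)^2+M\mu z^2\}.$$

Since $\Lambda_i\ge[\mathcal A(I-cP)^{-1}]_{ii}$, the spectral theorem gives

$$\frac{\Lambda_i}{k_i}\ge\min_v\big\{\langle\mathbf 1_i-v,\mathbf 1_i-v\rangle+Mv^T\bar Lv\big\}.$$

Divide by $a_{\min}$. The minimizing vector satisfies

$$Y\ge\frac{(1-v_i)^2}\lambda+\sum_{y\ne i}v_y^2+M\sum_{\text{edges }\{y,z\}}(v_y-v_z)^2. \tag{12}$$

If $v_i\le1/2$, then $1/\lambda\le4Y$, and (11) gives $\ln\ln M\le CY$.

Suppose instead that $v_i>1/2$. By (12), at most $16Y$ other vertices have $v_y\ge1/4$. So either $M\le N\le16Y+1$, or a path of at most $16Y+1$ edges leads from $i$ to a vertex with $v_y<1/4$. In the latter case, Cauchy–Schwarz along this path and (12) give $M\le16Y(16Y+1)$. In both cases $\ln\ln M\le CY$. ∎
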